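\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Ot}{\widetilde{O}}

\title{Outlier Robust Online Learning\\ for All Sub-Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study learning from a stream of $p$-dimensional samples, a fraction $\lambda$ of which are outliers, when only a few vectors fit in memory. The authentic samples are sub-Gaussian, and nothing else is known about them. Existing efficient algorithms with nearly linear memory have error $\sqrt\lambda$ or $\lambda\sqrt p$ in this model, while the statistical limit is $\lambda\sqrt{\log(1/\lambda)}$. Efficient methods that approach the limit store the data and solve sum-of-squares programs. We give a one-pass algorithm with $\Ot(p)$ bits of memory that estimates the mean with error $O(\lambda\log(1/\lambda)\log p)$, using quasi-polynomial time and samples. With the same memory and polynomial time and samples, we obtain error $p^{\eta}\lambda^{3/4-\eta}$ for every fixed $\eta>0$. Both results come from a new spectral filter that controls higher moments without semidefinite programming. We apply it to online principal component analysis and linear regression.
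\end{abstract}

\section{Introduction}

A learner facing a very large data set has two difficulties. It cannot keep the data, and it cannot trust all of it. Feng, Xu and Mannor \cite{FXM} asked whether the first difficulty makes the second one worse: must an online learner be less robust than one that sees all the data at once? Their model assumes that the authentic samples are sub-Gaussian. They combine mini-batch estimates through a running geometric median, and state error bounds of order $\lambda\sqrt p$ plus a sampling term. Without resource limits, the best error for the mean is $\Theta(\lambda\sqrt{\log(1/\lambda)})$. Their bound thus has nearly the right dependence on the outlier fraction $\lambda$, but pays a factor $\sqrt p$.

Later work removed this factor in two ways. The one-pass filter of Diakonikolas, Kane, Pensia and Pittas \cite{DKPP22} uses $\Ot(p)$ memory. It reaches the optimal error if the covariance is known to be the identity, and gives $O(\sqrt\lambda)$ if the covariance is only bounded. Known covariance is a serious restriction, since in principal component analysis (PCA) the covariance is the object to be learned. The explained-variance guarantee for streaming robust PCA in \cite{DKPP23} likewise gives a subspace error of about $\sqrt\lambda$.

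The second way is the sum-of-squares method \cite{HL,KSS}. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} proved that it applies to every sub-Gaussian distribution. It attains error $O_k(\lambda^{1-1/(2k)})$, but it stores $\mathrm{poly}(p^k,1/\lambda)$ samples and solves a large semidefinite program. Hopkins and Tiegel \cite{HT} obtain error $O(\lambda^{3/4}p^{1/8})$ from fourth moments alone, also offline. To our knowledge, no algorithm with subquadratic memory and subexponentially many samples was known to improve the exponent of $\sqrt\lambda$ for general sub-Gaussian data without paying a fixed power of $p$.

In this work we show that nearly linear memory suffices for nearly optimal robustness. The bounds for the mean are as follows.

\begin{center}
\begin{tabular}{l|l|l|l}
 & Error & Memory & Samples and time\\\hline
\cite{DKPP22} & $\sqrt\lambda$ & $\Ot(p)$ & polynomial\\
\cite{DHPT}, fixed $k$ & $\lambda^{1-1/(2k)}$ & all samples & polynomial\\
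Theorem~\ref{thm:A} & $\lambda\log(1/\lambda)\log p$ & $\Ot(p)$ & quasi-polynomial\\
Theorem~\ref{thm:B}, $k=2$ & $\lambda^{3/4}(p/\lambda)^\eta$ & $\Ot(p)$ & polynomial
\end{tabular}
\end{center}

To beat $\sqrt\lambda$ we control higher moments. The usual filter removes points along large eigenvectors of a moment matrix. For higher moments this fails, because authentic data also produce eigenvalues of order $p$, in directions that depend on the unknown distribution. We use a test, based on a partial trace, that sub-Gaussian samples almost always pass. Polylogarithmically many such tests bound all the moments we need. The matrices involved are too large to store. But the chain of operations that defines them is short, so any entry can be recomputed from fresh samples when it is needed.

Several ingredients are borrowed. Filtering is due to \cite{DKKLMS}. Filters with few rounds and trace potentials appear in \cite{DHL,DKPP22}, and filtering in the Ky Fan norm in \cite{DKKLT}. The idea of reaching all sub-Gaussian laws through Talagrand's comparison theorem is from \cite{DHPT}. Partial traces replace sum-of-squares programs for random tensors in \cite{HSSS}. Our certificates resemble the row-plus-column decompositions of \cite{LP}, and our peeling step is a matrix analogue of the graph peeling in \cite{BKV}. We also use the randomized range finder \cite{HMT}, Savitch's recursion \cite{Sav}, and, as in \cite{DKPP22}, fresh samples in place of extra passes.

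Our contributions are therefore a spectral filter for higher moments (Proposition~\ref{prop:filter}), two one-pass implementations of it (Theorems~\ref{thm:A} and~\ref{thm:B}), and online algorithms for PCA and regression (Theorems~\ref{thm:pca} and~\ref{thm:lr}). The results have two limitations. The sample sizes are far from practical. Also, whole mini-batches may be corrupted at will, but within the others the outliers must arrive independently or in random order.

\section{Preliminaries}

\subsection{Problem Set-up}

The authentic distribution $P^\star$ on $\R^p$, $p\ge2$, satisfies the assumption of \cite{FXM}: for a known $L$,
\begin{equation}\label{eq:sg}
P^\star(|\ip{x,v}|>t)\le 2e^{-t^2/L^2}\qquad\text{for all } t>0 \text{ and } \|v\|=1.
\end{equation}
Write $\mu=\E_{P^\star}[x]$ and $\Sigma=\E_{P^\star}[xx^\top]$. The stream consists of independent samples from an arbitrary distribution $P$ with $d_{\rm TV}(P,P^\star)\le\lambda$, for a given $\lambda\in(0,1/2)$. This is the contamination model of \cite{DKPP22}. Each sample is seen once, and memory is counted in bits.

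We rescale so that $L=1$, and put $z=p/\lambda$. The notation $\Ot$ hides powers of $\log z$. \emph{Polynomial} means $z^{O(1)}$, and \emph{quasi-polynomial} means $\exp((\log z)^{O(1)})$. The letters $C,c$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

A $1/2$-net of the sphere shows that $P^\star(\|x\|>R)\le\lambda$ for $R^2=C(p+\log(1/\lambda))$. We project each arriving sample onto the ball of radius $R$. From now on $P$ is therefore supported on this ball, and $d_{\rm TV}(P,P^\star)\le2\lambda$. In the filter and its analysis, $\E$ means expectation under $P$.

\subsection{Partial Trace Test}

\begin{definition}[Partial trace]
For a matrix $Q$ acting on $\R^p\otimes\R^D$, let $\tr_1Q=\sum_{i=1}^p(e_i\otimes I)^\top Q(e_i\otimes I)$. This is a $D\times D$ matrix with the same trace as $Q$.
\end{definition}

The definition does not depend on the orthonormal basis $(e_i)$. Hence
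\begin{equation}\label{eq:pt}
(v\otimes a)^\top Q(v\otimes a)\le a^\top(\tr_1Q)a\qquad\text{if } Q\succeq0 \text{ and } \|v\|=1.
\end{equation}
A sub-Gaussian vector can have length $\sqrt p$. Nevertheless it satisfies a similar inequality with only a logarithmic loss.

\begin{lemma}\label{lem:test}
Let $0\preceq Q\preceq I$, $\delta\in(0,1/3)$ and $s\ge C_0\log(pD/\delta)$, where $C_0$ is a large absolute constant. If $x$ satisfies \eqref{eq:sg}, then with probability at least $1-\delta$,
\[
(x\otimes a)^\top Q(x\otimes a)\le \tfrac s2\,a^\top(I+\tr_1Q)a\qquad\text{for all } a\in\R^D .
\]
\end{lemma}

Since the inequality holds for all $a$ at once, $a$ may be any function of $x$. This lets us apply it to polynomials of high degree.

\section{Online Filtering of Higher Moments}

We first describe the filter as if expectations under $P$ were available exactly. It maintains a weight function $w:\R^p\to[0,1]$, which starts at $1$ and only decreases.

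Let $\phi:\R^p\to\R^D$ be a feature map and $r\in\{1,\dots,D\}$. Call $(\phi,r)$ \emph{admissible} if
\[
\E[w\phi\phi^\top]\preceq I\quad\text{and}\quad \E[w\|\phi\|^2]\le r .
\]
Put $\psi(x)=x\otimes\phi(x)\in\R^n$, where $n=pD$, and $T=\E[w\psi\psi^\top]$. The matrix $T$ always refers to the current weight. When $w$ decreases, admissibility is kept and $T$ decreases in the semidefinite order.

The weight changes only through the operation
\[
\textsc{Test}(Q):\qquad w\leftarrow w\cdot\operatorname{clip}\Big(1+\tfrac s2\,\phi^\top(I+\tr_1Q)\phi-\psi^\top Q\psi\Big),
\]
where $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. Let $\mathcal N$ be the total number of tests. It is fixed by the loop bounds below, which do not involve $s$. Given the target moment order $2k$, set
\[
\delta=\lambda/(100\mathcal N),\qquad s=\lceil C_0\log(p^k/\delta)\rceil .
\]

The filter works at two levels. At the bottom level, a procedure \textsc{Reduce} takes an admissible pair $(\phi,r)$, runs some tests, and returns a matrix $F$ such that
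\begin{equation}\label{eq:contract}
F\succeq0,\qquad T\preceq\tau I+F,\qquad \tr F\le\tau r .
\end{equation}
Here $\tau$ is a parameter of the procedure. By \eqref{eq:pt}, this bounds $\E[w\ip{v,x}^2\ip{a,\phi}^2]$ for all unit $v$, unless $a$ has weight on the few large eigenvectors of $\tr_1F$. The top level, Algorithm~\ref{alg:main}, peels off the other directions of the feature space and repeats with a smaller $r$. When $r$ reaches $1$, it moves on to the next degree.

\begin{algorithm}[h]
\caption{Moment filter}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: integers $k,\kappa\ge1$ and a procedure \textsc{Reduce} with parameter $\tau$.
\STATE \textbf{Initialization}: $w\equiv1$.
\FOR{$j=0,\dots,k-1$}
\STATE $D=p^j$, \ $S=\lceil\log_{4\kappa}D\rceil$, \ $M_j=\E[w\,x^{\otimes j}(x^{\otimes j})^\top]$, \ $\phi_0(x)=(I+M_j)^{-1/2}x^{\otimes j}$.
\FOR{$i=0,\dots,S$}
\STATE $r_i=\min\{D,(4\kappa)^{S-i}\}$, \ $F_i=\textsc{Reduce}(\phi_i,r_i)$.
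\STATE $B_i=\tr_1F_i$, \ $K_i=B_i(\kappa\tau I+B_i)^{-1}$, \ $\phi_{i+1}=K_i\phi_i$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output}: $\mu_w=\E[wx]$ and $\Sigma_w=\E[wxx^\top]$.
\end{algorithmic}
\end{algorithm}

We give two versions of \textsc{Reduce}. Version A has a logarithmic $\tau$. Its matrix $F$ is a smoothed positive part of $T-\tau I$.

\begin{algorithm}[h]
\caption{\textsc{Reduce}, version A (with $\tau=4s$ and $\kappa=1$)}
\begin{algorithmic}
\FOR{$\lceil\log_2R\rceil+1$ rounds}
\STATE $F=\frac12\big(T-\tau I+((T-\tau I)^2+n^{-2}I)^{1/2}\big)$.
\STATE $\textsc{Test}\big(F(\tau I+F)^{-1}\big)$.
\ENDFOR
\STATE \textbf{Output}: the last $F$.
\end{algorithmic}
\end{algorithm}

Version B has a larger $\tau$. In return it takes a constant number of steps and inverts only matrices of order at most $sD$. It has an integer parameter $q\ge1$, and we put
\[
G=\max\{p^k,R^2\},\quad h=\max\big\{100,\lceil G^{1/(q(q+1))}\rceil\big\},\quad \rho=h^{q+1},\quad \Lambda_*=s^2\rho^2 .
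\]
Note that $\rho^q\ge G\ge n$.

\begin{algorithm}[h]
\caption{\textsc{Reduce}, version B (with $\tau=18h\Lambda_*$ and $\kappa=\rho$)}
\begin{algorithmic}
\FOR{$t=0,\dots,2q(q+1)$}
\STATE $\Lambda=\Lambda_t=\max\{\Lambda_*,R^2h^{-t/2}\}$, \ $\ell=\lceil\log_h(sn)\rceil$.
\STATE Draw $\Omega\in\{\pm1\}^{n\times sr}$ with i.i.d.\ columns, each made of $4$-wise independent uniform signs.
\STATE $Y=(T/(h\Lambda))^\ell\,\Omega$, \ $V=Y(I+Y^\top Y)^{-1}Y^\top$, \ $W=I-V$.
\STATE $\textsc{Test}(V)$.
\STATE Repeat $q+3$ times, with $W$ fixed and $T$ current: $\textsc{Test}\big((WT/(9h\Lambda))^qW\big)$.
\ENDFOR
\STATE \textbf{Output}: $F=2VTV$.
\end{algorithmic}
\end{algorithm}

The online algorithm stores neither $w$ nor any of these matrices. It keeps the seeds of the matrices $\Omega$ and evaluates each coordinate of $\mu_w$ recursively. To evaluate an expectation, it holds one sample and computes the integrand there with the help of later samples. It then discards that sample and repeats. Section~\ref{sec:eval} gives the details.

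\section{Performance Guarantees}

The first result concerns the exact filter. Put $\Gamma^2=2\kappa\tau(\lceil\log_{4\kappa}p^{k-1}\rceil+1)$.

\begin{proposition}\label{prop:filter}
The following hold with version A, and with probability at least $0.99$ with version B.
\begin{enumerate}
\item[(a)] $P^\star(w<1)\le\lambda$.
\item[(b)] $\E[w\ip{v,x}^{2k}]\le(2\Gamma^2)^k$ for every unit vector $v$.
\item[(c)] $\|\mu_w-\mu\|\le C\Gamma\lambda^{1-1/(2k)}$ and $\|\Sigma_w-\Sigma\|\le C\Gamma^2\lambda^{1-1/k}$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) do not use the closeness of $P$ to $P^\star$. The filter bounds the moments of any input distribution, and it leaves every sub-Gaussian distribution almost intact.

A $p\times p$ matrix does not fit in $\Ot(p)$ bits. We say that an algorithm has \emph{access} to a fixed matrix if it can evaluate any requested entry, within the stated resources, with error and failure probability below any prescribed inverse polynomial.

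\begin{theorem}[Nearly optimal error]\label{thm:A}
There is a one-pass algorithm with $\Ot(p)$ bits of memory and quasi-polynomial time and samples such that, for every $P^\star$ satisfying \eqref{eq:sg}, with probability at least $9/10$ its output satisfies
\[
\|\widehat\mu-\mu\|\le C L\,\lambda\log(1/\lambda)\log p .
\]
It also has access to a matrix $\widehat\Sigma\succeq0$ with $\|\widehat\Sigma-\Sigma\|\le CL^2\lambda\log^2(1/\lambda)\log^2p$.
\end{theorem}

\begin{theorem}[Polynomial time and samples]\label{thm:B}
Fix $k\ge2$ and $\eta>0$. There is a one-pass algorithm with $\Ot(p^{k-1})$ bits of memory and polynomial time and samples such that, for every $P^\star$ satisfying \eqref{eq:sg}, with probability at least $9/10$,
\[
\|\widehat\mu-\mu\|\le C_{k,\eta}L\,(p/\lambda)^\eta\,\lambda^{1-1/(2k)},
\]
and it has access to a matrix $\widehat\Sigma\succeq0$ with $\|\widehat\Sigma-\Sigma\|\le C_{k,\eta}L^2(p/\lambda)^\eta\lambda^{1-1/k}$.
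\end{theorem}

Theorem~\ref{thm:A} is within logarithmic factors of the best error of any estimator. It improves on $\sqrt\lambda$ once $\lambda\log^2(1/\lambda)\le c/\log^2p$. For $k=2$ and $\lambda=p^{-a}$ with $0<a<2$, Theorem~\ref{thm:B} improves on both $\sqrt\lambda$ and $\lambda\sqrt p$ by a power of $p$, in nearly linear memory.

There is evidence that the sample size in Theorem~\ref{thm:A} cannot be polynomial. The statistical query bounds of \cite{DKKPP} indicate that efficient algorithms with error $O(\lambda^{1-1/t})$ need $p^{\Omega(t)}$ samples, even offline; see \cite[Remark 1.4]{DHPT}. Unconditional trade-offs between memory and samples for related Gaussian problems are proved in \cite{PGVSV}. We prove no lower bound here.

Assumption \eqref{eq:sg} forces $\|\mu\|\le CL$. If only $x-\mu$ satisfies it and $\lambda\le c$, one first finds $\mu$ to within $CL$ by \cite[Theorem 1.3]{DKPP22} and recenters the stream.

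\section{Application Examples}

We now treat the two learning problems of \cite{FXM}, with $L=1$. Each result holds in two regimes, which come from Theorem~\ref{thm:A} and from Theorem~\ref{thm:B} with $k=2$. We write $\varepsilon_1$ and $\varepsilon_2$ for the errors in $\mu$ and $\Sigma$:
\begin{center}
\begin{tabular}{l|l|l}
Time and samples & $\varepsilon_1$ & $\varepsilon_2$\\\hline
quasi-polynomial & $C\lambda\log(1/\lambda)\log p$ & $C\lambda\log^2(1/\lambda)\log^2p$\\
polynomial & $C_\eta z^\eta\lambda^{3/4}$ & $C_\eta z^\eta\lambda^{1/2}$
\end{tabular}
\end{center}
Put $\varepsilon=C\varepsilon_1\sqrt{\log(1/\lambda)}$ for a sufficiently large $C$.

\subsection{Online Robust PCA}

Let $\Pi^\star$ project onto the top $d$ eigenvectors of $\Sigma$. Let $\Delta>0$ be a known lower bound on the gap between eigenvalues $d$ and $d+1$.

\begin{theorem}\label{thm:pca}
In one pass and with $\Ot(pd)$ bits, one can find with probability at least $9/10$ a basis of a $d$-dimensional subspace whose projector satisfies $\|\widehat\Pi-\Pi^\star\|\le C\varepsilon_2/\Delta$. If $\varepsilon_2\le c\Delta$, one can also achieve $\|\widehat\Pi-\Pi^\star\|\le C\sqrt d\,\varepsilon/\Delta$.
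\end{theorem}

For constant $d$ and $\Delta$, the subspace error is $\Ot(\lambda)$ in the first regime and about $\lambda^{3/4}$ in the second.

\subsection{Online Robust Linear Regression}

Authentic pairs obey $y=\ip{\theta^\star,x}+e$, where $x$ satisfies \eqref{eq:sg} and $\Sigma\succeq\alpha I$. The noise is sub-Gaussian with parameter $\sigma_e$, and $ex$ has mean zero. The joint law of $(x,y)$ is contaminated, so outliers may alter both parts. We assume that $\alpha$, $\sigma_e$ and a bound $\|\theta^\star\|\le\sigma_ez^{O(1)}$ are known.

\begin{theorem}\label{thm:lr}
If $\varepsilon\le\alpha/2$, then in one pass and with $\Ot(p)$ bits one can find $\widehat\theta$ such that $\|\widehat\theta-\theta^\star\|\le3\varepsilon\sigma_e/\alpha$ with probability at least $9/10$.
\end{theorem}

\subsection{Uneven Mini-Batches and Finite Samples}

The filter can serve as the base learner in the framework of \cite{FXM}. It also tolerates outliers chosen after the authentic samples have been seen.

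\begin{proposition}\label{prop:ext}
(a) Let the stream consist of at least $C\log(1/\delta')$ mini-batches, each long enough for one run. Suppose a fixed set of three quarters of them are independent and are each drawn i.i.d.\ from some law within $\lambda$ of $P^\star$. The others are arbitrary. Run the algorithm on $C\log(1/\delta')$ randomly chosen mini-batches. With probability at least $1-\delta'$, the geometric median of the outputs is within $2\varepsilon_1$ of $\mu$.

(b) Let an adversary inspect $N$ independent samples from $P^\star$ and replace at most $\lambda N$ of them. Let the result arrive in uniformly random order. Then Theorems~\ref{thm:A} and~\ref{thm:B} hold once $N$ exceeds a quasi-polynomial or a polynomial bound, respectively.
\end{proposition}

\section{Proofs}

\subsection{Technical Lemmas}

The first three lemmas are known.

\begin{lemma}[Talagrand's comparison theorem; {\cite[Section 8.6]{Ver}}]\label{lem:tal}
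Let $x$ satisfy \eqref{eq:sg} with $L=1$, let $g$ be standard Gaussian, and let $\mathcal T$ be a symmetric subset of the unit ball. With probability at least $1-2e^{-u^2}$,
$\sup_{t\in\mathcal T}\ip{t,x}\le C(\E_g\sup_{t\in\mathcal T}\ip{t,g}+u)$.
\end{lemma}

\begin{lemma}[Gaussian series; {\cite[Theorem 4.1.1]{Tro}}]\label{lem:nck}
If $n\times D$ matrices $Z_i$ satisfy $\sum_iZ_iZ_i^\top\preceq I$ and $\sum_iZ_i^\top Z_i\preceq I$, then $\E_g\|\sum_ig_iZ_i\|\le\sqrt{2\log(n+D)}$.
\end{lemma}

\begin{lemma}[Lower tail; {\cite[Theorem 1.1]{Oli}}]\label{lem:oli}
Let $\xi_1,\dots,\xi_m\in\R^r$ be i.i.d., with second moment $1$ and fourth moment at most $3$ along every unit vector. If $m\ge C(r+\log(1/\delta))$, then $\sum_i\xi_i\xi_i^\top\succeq\frac m2I$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:holder}
Let $\nu,\nu'$ be finite measures such that $|\nu-\nu'|$ has total mass at most $\epsilon$. Suppose the integral of $\ip{v,x}^{2k}$ is at most $b^{2k}$ under each. Then for $j\in\{1,2\}$,
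$\big|\int\ip{v,x}^j\,d(\nu-\nu')\big|\le2b^j\epsilon^{1-j/(2k)}$.
\end{lemma}
\begin{proof}
Apply H\"older's inequality to the measure $|\nu-\nu'|$, which is at most $\nu+\nu'$.
\end{proof}

\subsection{Proofs of Main Results}

\subsubsection{The Test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $J=I+\tr_1Q$ and $Z_i=Q^{1/2}(e_i\otimes J^{-1/2})$. Then
\[
\sum_iZ_i^\top Z_i=J^{-1/2}(\tr_1Q)J^{-1/2}\preceq I,\qquad
\sum_iZ_iZ_i^\top=Q^{1/2}(I\otimes J^{-1})Q^{1/2}\preceq I .
\]
The set $\mathcal T=\{(b^\top Z_ia)_{i\le p}:\|a\|=\|b\|=1\}$ is symmetric. It lies in the unit ball by the first inequality. Also $\sup_{t\in\mathcal T}\ip{t,x}=\|\sum_ix_iZ_i\|$. Lemmas~\ref{lem:tal} and~\ref{lem:nck} give $\|\sum_ix_iZ_i\|^2\le s/2$ with probability at least $1-\delta$. Finally, $(\sum_ix_iZ_i)J^{1/2}a=Q^{1/2}(x\otimes a)$.
\end{proof}

We next record the effect of a test on $P$. Let $(\phi,r)$ be admissible and $Q\succeq0$, and let $T'$ be the value of $T$ at any time after $\textsc{Test}(Q)$. Wherever the new weight is positive, $\psi^\top Q\psi\le1+\frac s2\phi^\top(I+\tr_1Q)\phi$. Integrating gives
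\begin{equation}\label{eq:after}
\tr(QT')\le1+\tfrac s2(r+\tr Q)\le s(r+\tr Q).
\end{equation}
We will also use the initial bound $\tr T\le R^2r$.

\subsubsection{The Bottom Level}

\begin{lemma}\label{lem:A}
Version A satisfies \eqref{eq:contract}, and all its tests have $0\preceq Q\preceq I$.
\end{lemma}
\begin{proof}
Let $\Phi(T)=\tr(T-\tau I)_+$. In each round $F$ is a function of $T$ with
\[
(T-\tau I)_+\preceq F\preceq(T-\tau I)_++\tfrac1{2n}I .
\]
So $T\preceq\tau I+F$ and $\tr F\le\Phi(T)+\frac12$. The matrix $Q=F(\tau I+F)^{-1}$ satisfies $0\preceq Q\preceq I$ and $\tr Q\le(\Phi(T)+\frac12)/\tau$.

Let $T'\preceq T$ be the matrix after the test. Since $I-Q=\tau(\tau I+F)^{-1}$, we have $(I-Q)^{1/2}T'(I-Q)^{1/2}\preceq\tau I$. The matrix $T'^{1/2}(I-Q)T'^{1/2}$ has the same eigenvalues. Therefore $T'\preceq\tau I+T'^{1/2}QT'^{1/2}$. By monotonicity of eigenvalues, \eqref{eq:after} and $\tau=4s$,
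\[
\Phi(T')\le\tr(QT')\le sr+\tfrac14\Phi(T)+\tfrac18 .
\]
Initially $\Phi\le R^2r$. After $\lceil\log_2R\rceil$ rounds, $\Phi\le r+\frac43(sr+\frac18)$. The last $F$ thus has trace at most $r+\frac43sr+\frac23\le\tau r$. The last test only decreases $T$.
\end{proof}

For version B, let the columns of $U$ be the top $r$ eigenvectors of $T$ at the moment when $\Omega$ is drawn. Call the draw \emph{good} if $U^\top\Omega\Omega^\top U\succeq I$. The matrix $U$ depends only on $P$ and on earlier draws. By $4$-wise independence, the $sr$ columns of $U^\top\Omega$ meet the conditions of Lemma~\ref{lem:oli}. So each draw is good with probability at least $1-\delta$. There are at most $\mathcal N$ draws, and all are good with probability at least $0.99$.

\begin{lemma}\label{lem:B}
If all draws are good, version B satisfies \eqref{eq:contract}, and all its tests have $0\preceq Q\preceq I$.
\end{lemma}
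\begin{proof}
Let $\|T\|_{(r)}$ be the Ky Fan norm, the sum of the $r$ largest eigenvalues. We show by induction that $\|T\|_{(r)}\le\Lambda_tr$ at the start of round $t$. This holds for $t=0$. Fix a round and write $\Lambda=\Lambda_t$.

\emph{Step 1: the sketch captures the large eigenvalues.}
Put $\bar T=T/(h\Lambda)$. Its eigenvalues after the $r$-th are at most $1/h$. For $u\in\R^n$, write $u'=\bar T^\ell u=UU^\top u'+u''$. Then $\|u''\|\le h^{-\ell}\|u\|\le\|u\|/(sn)$. Also $\|\Omega\|\le sn$ and $\Omega^\top u'=Y^\top u$. Since the draw is good,
\[
\|U^\top u'\|\le\|\Omega^\top UU^\top u'\|\le\|Y^\top u\|+\|u\| .
\]
Hence $\|u'\|\le\|Y^\top u\|+2\|u\|$. The inequality $a\le1+a^{2\ell}$ for $a\ge0$ now gives
\[
u^\top\bar Tu\le\|u\|^2+\|u'\|^2\le9\,u^\top(I+YY^\top)u .
\]
We have $W=(I+YY^\top)^{-1}$. So for the rest of the round the matrix
\[
A=W^{1/2}TW^{1/2}/(9h\Lambda)
\]
satisfies $0\preceq A\preceq I$. Moreover $0\preceq V\preceq I$, and $V$ has rank at most $sr$. After $\textsc{Test}(V)$, inequality \eqref{eq:after} gives
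\begin{equation}\label{eq:V}
\tr(VT)\le2s^2r .
\end{equation}

\emph{Step 2: the other tests shrink $A$.}
Each uses $Q=W^{1/2}A^qW^{1/2}$, so $0\preceq Q\preceq I$. Let $\Psi=\tr A^{q+1}$. The inequality $a^q\le\rho a^{q+1}+\rho^{-q}$ gives $\tr Q\le\tr A^q\le\rho\Psi+1$.

Let $A'\preceq A$ be the matrix after the test. If $u$ is a unit eigenvector of $A'$ with eigenvalue $a$, then $u^\top A^qu\ge(u^\top Au)^q\ge a^q$ by Jensen's inequality. Thus $\tr A'^{\,q+1}\le\tr(A^qA')$, as in \cite[Fact 2.2]{DKPP22}. By \eqref{eq:after} and $\Lambda\ge s^2\rho^2$,
\[
\Psi'\le\frac{\tr(QT')}{9h\Lambda}\le\frac{s(r+1+\rho\Psi)}{9h\Lambda}\le\frac\Psi\rho+\frac r{4\rho^2}.
\]
Initially $\Psi\le n\le\rho^q$. After $q+3$ tests, $\Psi\le\rho^{-3}+r/(2\rho^2)\le r/\rho^2$. The power mean inequality gives
\[
\|A\|_{(r)}\le r(\Psi/r)^{1/(q+1)}\le r/h^2 .
\]

\emph{Step 3: conclusion.}
Write $T=T^{1/2}WT^{1/2}+T^{1/2}VT^{1/2}$. The first term has the same eigenvalues as $9h\Lambda A$. By \eqref{eq:V} and $h\ge100$,
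\[
\|T\|_{(r)}\le9\Lambda r/h+2s^2r\le10\Lambda r/h\le\Lambda r/\sqrt h\le\Lambda_{t+1}r .
\]
This completes the induction. In the last round $\Lambda=\Lambda_*$, because $h^{q(q+1)}\ge R^2$. Since $W+V=I$,
\[
T\preceq2WTW+2VTV\preceq18h\Lambda_*I+F .
\]
Finally, $\tr F\le2\tr(VT)\le4s^2r\le\tau r$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:filter}}

In version B, fix good draws. Every $Q$ is then a fixed matrix with $0\preceq Q\preceq I$. By Lemma~\ref{lem:test} with $a=\phi(x)$, each test leaves the weight of $x\sim P^\star$ unchanged with probability at least $1-\delta$. A union bound proves (a).

For (b), fix a degree $j$. The pair $(\phi_0,r_0)=(\phi_0,D)$ is admissible. Suppose $(\phi_i,r_i)$ is admissible and $i<S$. Then $\E[w\phi_{i+1}\phi_{i+1}^\top]\preceq K_i^2\preceq I$. The inequality $b^2/(\kappa\tau+b)^2\le b/(4\kappa\tau)$ and \eqref{eq:contract} give
\[
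\tr K_i^2\le\frac{\tr B_i}{4\kappa\tau}\le\frac{r_i}{4\kappa}\le r_{i+1}.
\]
So every call to \textsc{Reduce} receives an admissible pair.

Let $\|f\|_w^2=\E[wf^2]$, where $w$ is the weight at the end of degree $j$. Fix a unit vector $v$. Since weights only decrease, \eqref{eq:contract} and \eqref{eq:pt} give
\begin{equation}\label{eq:layer}
\|\ip{v,x}\ip{b,\phi_i}\|_w^2\le b^\top(\kappa\tau I+B_i)b\qquad\text{for all } b \text{ and } 0\le i\le S .
\end{equation}
Given $a_0\in\R^D$, put $a_{i+1}=K_ia_i$. Each $K_i$ is symmetric, so we have the telescoping identity
\[
\ip{a_0,\phi_0}=\sum_{i<S}\ip{(I-K_i^2)a_i,\phi_i}+\ip{a_S,\phi_S}.
\]
The matrices $K_i$ and $B_i$ commute, and $(I-K_i)(\kappa\tau I+B_i)=\kappa\tau I$. Therefore
\[
(I-K_i^2)^2(\kappa\tau I+B_i)=\kappa\tau(I+K_i)(I-K_i^2)\preceq2\kappa\tau(I-K_i^2).
\]
Multiply the telescoping identity by $\ip{v,x}$. By \eqref{eq:layer}, term $i<S$ has squared norm at most $2\kappa\tau(\|a_i\|^2-\|a_{i+1}\|^2)$. The last term has squared norm at most $2\kappa\tau\|a_S\|^2$, since $\|B_S\|\le\tau r_S=\tau$. These $S+1$ bounds sum to $2\kappa\tau\|a_0\|^2$. The triangle and Cauchy--Schwarz inequalities yield
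\begin{equation}\label{eq:step}
\|\ip{v,x}\ip{a_0,\phi_0}\|_w^2\le2\kappa\tau(S+1)\|a_0\|^2\le\Gamma^2\|a_0\|^2 .
\end{equation}

Let $m_j=\E[w_j\ip{v,x}^{2j}]$, where $w_j$ is the weight at the start of degree $j$ and $w_k$ is the final weight. Take $a_0=(I+M_j)^{1/2}v^{\otimes j}$. Then $\ip{a_0,\phi_0}=\ip{v,x}^j$ and $\|a_0\|^2=1+m_j$. So \eqref{eq:step} reads $m_{j+1}\le\Gamma^2(1+m_j)$. Since $m_0=1$ and $\Gamma\ge1$, part (b) follows.

For (c), write $wP-P^\star=w(P-P^\star)-(1-w)P^\star$. By (a), the measure $|wP-P^\star|$ has mass at most $5\lambda$. By \eqref{eq:sg}, $\E_{P^\star}\ip{v,x}^{2k}\le(Ck)^k$, and $k\le s\le\Gamma^2$. Apply Lemma~\ref{lem:holder} and take the supremum over $v$. \qed

\subsubsection{Evaluation in One Pass}\label{sec:eval}

A \emph{program} of length $H$ and size $\beta\ge2$ is a list of $H$ matrices, called lines. A line may depend on one point $x$ of the ball of radius $R$. It has at most $\beta$ rows and columns, and its entries lie in $[-\beta,\beta]$. Each line has one of four types:
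\begin{enumerate}
\item $x$ itself, a given scalar, an identity matrix, or a matrix $\Omega$ given by its seed;
\item a sum, product, Kronecker product, transpose or partial trace of earlier lines, or the clip of a scalar line;
\item the expectation under $P$ of an earlier line;
\item $A^\gamma$ with $\gamma\in\{-1,-\frac12,\frac12\}$, where $A$ is an earlier symmetric line that does not depend on $x$ and has its spectrum in $[1/\beta,\beta]$.
\end{enumerate}

\begin{lemma}\label{lem:eval}
Any entry of a line that does not depend on $x$ can be computed in one pass, with error and failure probability at most $1/\beta$. Apart from the seeds, this can be done with either
\begin{enumerate}
\item[(i)] $p\cdot\mathrm{poly}(H,\log\beta)$ bits, and $\exp(\mathrm{poly}(H,\log\beta))$ time and samples; or
\item[(ii)] $O_H((p+m)\log\beta)$ bits, and $\beta^{O_H(1)}$ time and samples, where $m$ is the largest order of a line of type 4.
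\end{enumerate}
\end{lemma}
\begin{proof}
We define a recursive procedure. It receives a line, an entry, an accuracy $\epsilon$, and the point $x$ if one is needed. It returns a number in $[-\beta,\beta]$ whose expected absolute error is at most $\epsilon$. It draws only unread samples, so this guarantee holds conditionally on everything that happened before the call. Arithmetic uses $O(\log(\beta/\epsilon))$ bits and contributes error at most $\epsilon/4$. The lemma follows from a call with $\epsilon=\beta^{-2}$ and Markov's inequality.

Entries of type 1 are read directly. For type 2, at most $2\beta$ calls with accuracy $\epsilon/(4\beta^2)$ suffice.

For type 3, draw $\lceil16\beta^2/\epsilon^2\rceil$ samples, one at a time. Hold each while the integrand is evaluated at it with accuracy $\epsilon/4$, and keep a running average. The held samples are i.i.d., so the expected sampling error is at most $\epsilon/4$.

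For type 4, put $X=I-A/\beta$, so that $0\preceq X\preceq(1-1/\beta)I$. The binomial series gives $A^\gamma=\beta^\gamma\sum_jc_jX^j$, with $c_0=1$ and $c_j=c_{j-1}(j-1-\gamma)/j\in[-1,1]$. The first $g=O(\beta\log(\beta/\epsilon))$ terms leave an error of at most $\epsilon/4$. It suffices to evaluate the required entry of each $X^j$, $j<g$, with accuracy $\epsilon'=\epsilon/(4\beta g)$. The two implementations differ only in this step.

For (i), evaluate $X^j$ by repeated squaring, as $O(\log g)$ nested products of type 2. All entries of these powers lie in $[-1,1]$. Passing from a line to an earlier one then increases $\log(1/\epsilon)$ by an additive $O(\log\beta\cdot\log g)$, and $\log g=O(\log\beta+\log\log(1/\epsilon))$. Hence $\log(1/\epsilon)$ and the recursion depth stay below $\mathrm{poly}(H,\log\beta)$. Each call makes $\mathrm{poly}(\beta/\epsilon)$ further calls. Each active call stores a few counters and at most one sample, rounded to the finest accuracy used. This proves (i).

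For (ii), store the required column of $X^j$ and multiply it by $X$ repeatedly. Obtain each entry of $X$ by a new call with accuracy $\epsilon'/(2gm^2)$. After each step, round the column and truncate its entries to $[-1,1]$. Since $\|X\|\le1$ and truncation cannot increase the error, the expected Euclidean error grows by at most $\epsilon'/g$ per step. The recursion now has depth at most $H$, and all accuracies are $\beta^{-O_H(1)}$. Each active call stores $O(p+m)$ numbers. This proves (ii).
\end{proof}

\subsubsection{Proofs of Theorems~\ref{thm:A} and~\ref{thm:B}}

Algorithm~\ref{alg:main} is a program in the above sense. Every feature map is a contraction applied to $x^{\otimes j}$, so $\|\psi(x)\|\le R^k$. All other lines are polynomially bounded in $p^k,R^k,s,\kappa,\tau$, with exponents depending only on $q$ and $\ell$ in version B. The lines of type 4 are powers of $I+M_j$ and $\kappa\tau I+B_i$, together with $(T-\tau I)^2+n^{-2}I$ and $\tau I+F$ in version A, or $I+Y^\top Y$ in version B. All these matrices are at least $p^{-2k}I$.

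We let $\widehat\Sigma=\Sigma_w$, and we obtain $\widehat\mu$ by evaluating the coordinates of $\mu_w$ in turn. After enlarging $\beta$ by a polynomial factor, $\|\widehat\mu-\mu_w\|\le\lambda$ with probability at least $0.99$.

For Theorem~\ref{thm:A}, use version A with $k=\lceil\log(1/\lambda)\rceil$. Then $\mathcal N=O(k^2\log p\log R)$, so $s=O(k\log p)$ and $\Gamma=O(k\log p)$. Since $\lambda^{-1/k}\le e$, Proposition~\ref{prop:filter}(c) gives the stated errors. Both $H$ and $\log\beta$ are $(\log z)^{O(1)}$, so Lemma~\ref{lem:eval}(i) gives the stated resources.

For Theorem~\ref{thm:B}, use version B with $q=\lceil8k/\eta\rceil$, and let constants depend on $k$ and $\eta$. We have $S\le q$, so $\mathcal N=O(1)$ and $s=O(\log z)=O(G)$. Hence $\ell=O(1)$, $H=O(1)$ and $\beta=z^{O(1)}$. Also $G=O(z^k)$ and $\rho=O(G^{1/q})$, so
\[
\Gamma^2\le36(q+1)s^2\rho^4=O(z^\eta).
\]
Proposition~\ref{prop:filter}(c) gives the errors. Every line of type 4 has order at most $sp^{k-1}$. There are $O(1)$ matrices $\Omega$, each with at most $sp^{k-1}$ columns, and each column has a seed of $O(\log n)$ bits. Lemma~\ref{lem:eval}(ii) gives the resources. In both theorems the success probability is in fact at least $0.98$. \qed

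\subsection{Proofs of Application Examples}

\subsubsection{Proof of Proposition~\ref{prop:ext}}

For (a), apply Hoeffding's inequality first to the choice of mini-batches and then to the runs. With probability at least $1-\delta'$, more than $3/5$ of the outputs are within $\varepsilon_1$ of $\mu$. Minsker's lemma \cite[Lemma 2.1]{Min} says that if more than a $1-\gamma$ fraction of the points lie within $\varepsilon_1$ of $\mu$, with $\gamma<1/2$, then their geometric median lies within $\varepsilon_1(1-\gamma)/\sqrt{1-2\gamma}$. Take $\gamma=2/5$.

For (b), suppose the algorithm reads $N_0$ samples, and let $N\ge100N_0^2$. Up to total variation $0.01$, these are independent draws from the corrupted empirical law, which we take as $P$. Let $P'$ be the projection of $P^\star$ onto the ball. It still satisfies \eqref{eq:sg}. Let $P'_N$ be the empirical law of the projected authentic samples, so that $d_{\rm TV}(P,P'_N)\le\lambda$.

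Each test changes weights only where a polynomial of degree at most $2k$ is positive. Such sets have VC dimension at most $(p+1)^{2k}$. If $N\ge C(p+1)^{2k}/\delta^2$, then with probability $0.99$ all of them have $P'_N$-mass within $\delta$ of their $P'$-mass. Hence $P'_N(w<1)\le2\mathcal N\delta\le\lambda$, even though the tests depend on the sample. By Hoeffding's inequality applied entrywise, $N\ge(pR)^{Ck}/\lambda^2$ ensures with probability $0.99$ that all directional moments of $P'_N$ of order at most $2k$ are within $\lambda$ of those of $P'$. Now Proposition~\ref{prop:filter}(c) follows from Lemma~\ref{lem:holder}, applied to the pairs $(wP,P'_N)$ and $(P',P^\star)$. The rest of the proof is unchanged. \qed

\subsubsection{Estimating a Product}

\begin{lemma}\label{lem:prod}
Let $(x,\xi)$ be an authentic pair, where $x$ satisfies \eqref{eq:sg} and the scalar $\xi$ is sub-Gaussian with a known parameter $O(b)$. The two may be dependent. From a $\lambda$-contaminated stream of pairs, the authentic mean of $\xi x$ can be estimated to within $\varepsilon b$, with inverse polynomial failure probability and $\Ot(p)$ bits.
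\end{lemma}
\begin{proof}
Let $\bar\xi$ be $\xi$ truncated to $[-b',b']$, where $b'=Cb\sqrt{\log(1/\lambda)}$. Then $\bar\xi\ne\xi$ with probability at most $\lambda^2$. By Cauchy--Schwarz and the fourth moment bounds, truncation moves the mean of $\xi x$ by at most $Cb\lambda$. The vector $\bar\xi x$ satisfies \eqref{eq:sg} with $L=b'$, and its observed law is $\lambda$-contaminated. Apply Theorem~\ref{thm:A} or~\ref{thm:B}, and amplify the confidence by Proposition~\ref{prop:ext}(a).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:pca}}

We use the noisy power method \cite[Theorem 2.4]{HP}. Let $A\succeq0$ have gap at least $\Delta'$ after its $d$-th eigenvalue. Start from a $p\times d$ orthonormal matrix $X$ whose largest principal angle with the top eigenspace is $\vartheta$. Repeatedly orthonormalize $AX+Z$, where each perturbation satisfies $5\|Z\|\le\Delta'\min\{\cos\vartheta,\epsilon\}$ for some $\epsilon<1/2$. After $O((\|A\|/\Delta')\log(2+\tan\vartheta/\epsilon))$ steps, the tangent of the angle is at most $\epsilon$.

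Assume $\varepsilon_2\le c\Delta$, as otherwise the first bound is trivial. Then $\widehat\Sigma$ has gap at least $\Delta/2\ge\lambda$. By the Davis--Kahan theorem, its top projector is within $2\varepsilon_2/\Delta$ of $\Pi^\star$. A random start has $\tan\vartheta\le\mathrm{poly}(p)$ with probability $0.99$. Access to $\widehat\Sigma$ gives the products $\widehat\Sigma X$ with any inverse polynomial error, and rounding errors are absorbed in $Z$. Polynomially many steps with $\epsilon=\lambda$ prove the first bound.

For the second bound, continue from this subspace, which has $\cos\vartheta\ge1/2$, and take $A=\Sigma$. For each column $u$ of $X$, estimate $\Sigma u$ by Lemma~\ref{lem:prod} with $\xi=\ip{u,x}$. This gives $\|Z\|\le\sqrt d\,\varepsilon$. Take $\epsilon=5\sqrt d\,\varepsilon/\Delta$. If this is at least $1/2$, there is nothing to prove. \qed

\subsubsection{Proof of Theorem~\ref{thm:lr}}

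Start at $\theta_0=0$, and maintain a known bound $b_t\ge\|\theta_t-\theta^\star\|$. The authentic residual $\xi=y-\ip{\theta_t,x}$ is sub-Gaussian with parameter $O(b_t+\sigma_e)$, and $\xi x$ has mean $\Sigma(\theta^\star-\theta_t)$. Let $g_t$ be its estimate from Lemma~\ref{lem:prod} on fresh samples, and put $\theta_{t+1}=\theta_t+g_t/2$. By \eqref{eq:sg}, $\alpha I\preceq\Sigma\preceq2I$. Hence
\[
\|\theta_{t+1}-\theta^\star\|\le(1-\tfrac\alpha2)b_t+\tfrac\varepsilon2(b_t+\sigma_e)\le(1-\tfrac\alpha4)b_t+\tfrac{\varepsilon\sigma_e}2=:b_{t+1}.
\]
After $O(\alpha^{-1}\log z)$ steps, $b_t\le3\varepsilon\sigma_e/\alpha$. Since $\alpha\ge2\varepsilon\ge\lambda$, the number of steps is polynomial, and a union bound over them completes the proof. \qed

\section{Conclusions}

For every sub-Gaussian distribution, an online learner with nearly linear memory can be as robust as an unrestricted one, up to logarithmic factors, given a quasi-polynomially long stream. A polynomially long stream already suffices to move the error exponent from $1/2$ to nearly $3/4$. Three questions remain open. Can the factors depending on $p$ be removed? Does nearly linear memory suffice in Theorem~\ref{thm:B} for every $k$? And do such guarantees survive when the order of arrival is fully adversarial?

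\end{document}
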